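# Exact confidence exponents for payoff allocations in the distributionally robust core under independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-agent stochastic coalitional games in which each coalition builds a Wasserstein ambiguity set from its own independent samples, and each set misses the true distribution with probability at most $\beta$. The known guarantee for the resulting distributionally robust (DR) core has confidence $(1-\beta)^{2^N-2}$. We determine how far the exponent can be lowered when a single payoff has to be stable. If the DR core is almost surely non-empty, its minimum-norm allocation is stable in the mean with confidence $(1-\beta)^{N-1}$. For every $\beta\le 1/6$ and every sample size, no rule that sees only the DR coalitional values has a better worst-case confidence. An inequality for polytopes shows that the expected stable fraction of the volume of the DR core is at least $(1-\beta)^{2N-2}$, and this exponent is also optimal. Independence is essential: if coalitions share samples in pairs, the confidence of the minimum-norm allocation can be exactly $(1-\beta)^{2^{N-2}-1}$.

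## I. Introduction

A division of the gains from cooperation is stable if no group of agents can earn more by leaving. The stable divisions form the core, a polytope of dimension at most $N-1$ described by $2^N-2$ inequalities. When the coalitional values are estimated from data, each inequality may be wrong. It is then natural to ask which of these two numbers governs the risk of an unstable payoff.

Games with random values go back to Charnes and Granot [2]. The scenario core of [3] certifies stability against a fresh realization of the uncertainty. The work in [4] extends it to private samples and gives better certificates for one allocation than for the whole core. Stability in the mean is studied by Pantazis, Franci, Grammatico and Margellos [1], who introduce the DR core. For independent samples they show that it lies in the expected value core with confidence $\prod_S(1-\beta_S)$, with one factor per coalition. They propose to compute its minimum-norm point, and they leave sharper guarantees and the effect of data sharing open. The algorithm of [5] avoids the exponential dependence on $N$, but it requires strictly convex games. The Wasserstein bounds of [6] remove the curse of dimensionality in the uncertainty, but treat a finite family of functions by a union bound.

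We ask about the allocation that is actually paid, and about a typical allocation, instead of the inclusion of the entire DR core. Our contributions are as follows.

1. Under independent sampling, the minimum-norm allocation needs only $N-1$ of the factors in [1] if the DR core is almost surely non-empty. It needs $N$ factors if it may abstain when that core is empty. The expected stable fraction of the volume needs $2N-2$ factors (Section III).
2. All three exponents are optimal, and the first two are optimal among all rules based on the DR values. For such rules, with $K\gg\ln N$ samples per coalition on a support of unit diameter, the smallest safe radius is asymptotic to $\sqrt{\ln N/(2K)}$ (Section IV).
3. Sharing samples in pairs restores the exponential loss, as does the agent-level sampling of [1]. In both cases the DR core can be non-empty and contain no stable allocation (Section V).

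Our first bound uses the fact that a convex program is determined by few constraints, which also underlies the scenario approach [7] and sampling lemmas for linear programming [8]. Related statistical effects appear in intersection–union tests [9] and in confidence bounds for the largest of several independent estimates [10]. The volume bound recalls quantitative Helly theorems [11]–[13], which retain $2d$ half-spaces in $\mathbb R^d$. Those theorems lose a volume factor superexponential in $d$, so they cannot give a fraction close to one. To our knowledge, the inequality we use instead (Lemma 2) is new.

## II. Stochastic coalitional games

### A. Expected value core and DR core

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and put $d=N-1$. Let $\mathcal S$ be the family of the $M=2^N-2$ non-empty proper coalitions. The uncertainty $\xi$ lies in a closed set $\Xi\subseteq\mathbb R^p$ and has law $\mathbb P$ with finite first moment. Each $S\in\mathcal S$ has a Lipschitz value function $u_S:\Xi\to\mathbb R$, and $u_{\mathcal N}$ is a known constant.

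Coalition $S$ has $K_S$ i.i.d. samples with empirical law $\hat{\mathbb P}_S$, and a radius $\epsilon_S>0$. With $d_W$ the 1-Wasserstein distance between laws on $\Xi$, its expected value and its *DR value* are
$$v_S=\mathbb E_{\mathbb P}[u_S],\qquad \hat v_S=\sup\{\mathbb E_{\mathbb Q}[u_S]: d_W(\mathbb Q,\hat{\mathbb P}_S)\le\epsilon_S\}.$$
Write $x(S)=\sum_{i\in S}x_i$ and $H=\{x\in\mathbb R^N:x(\mathcal N)=u_{\mathcal N}\}$. For $w\in\mathbb R^{\mathcal S}$ and $I\subseteq\mathcal S$, let
$$C_I(w)=\{x\in H: x(S)\ge w_S\ \ \forall S\in I\},\qquad C(w)=C_{\mathcal S}(w).$$

**Definition 1** *(Cores, [1])*. The expected value core is $C_E=C(v)$, and its elements are called *stable*. The DR core is $C_{DR}=C(\hat v)$. □

Both sets are bounded, because of the singleton constraints. Sections III and IV use the following assumption.

**Assumption 1** *(Independent sampling)*. The multi-samples of different coalitions are mutually independent, and $\Pr\{\hat v_S<v_S\}\le\beta_S<1$ for all $S\in\mathcal S$. □

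The inequality holds whenever the ball of $S$ misses $\mathbb P$ with probability at most $\beta_S$. In [1], such $\beta_S$ are obtained from [14]. We denote by $\pi_k$ the product of the $k$ smallest numbers $1-\beta_S$. In this notation, [1, Theorem 2] reads $\Pr\{C_{DR}\subseteq C_E\}\ge\pi_M$.

### B. Allocation rules and the stable fraction

**Definition 2** *(Allocation rule)*. An allocation rule is a measurable, possibly randomized, map from $(\hat v,u_{\mathcal N})$ to $\mathbb R^N$. It *fails* if $C_{DR}\ne\emptyset$ and its output is not stable. Its *confidence* is the probability that it does not fail. □

A rule may depend on the sample sizes, the radii and even $\mathbb P$, but it sees neither the raw samples nor the value functions. The prenucleolus and the Shapley value of $\hat v$ are examples. The *minimum-norm rule* of [1, Lemma 2] returns $x^\star=\arg\min\{\|x\|_2^2:x\in C_{DR}\}$.

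**Definition 3** *(Stable fraction)*. With $\operatorname{vol}$ the $d$-dimensional volume on $H$, the stable fraction is $\rho=\operatorname{vol}(C_{DR}\cap C_E)/\operatorname{vol}(C_{DR})$. We set $\rho=1$ if $\operatorname{vol}(C_{DR})=0$. □

## III. Finite-sample guarantees under independent sampling

### A. Stability of the minimum-norm allocation

We compare the DR game with a game in which no value is underestimated.

**Lemma 1.** Let Assumption 1 hold and let $I=\{S:\hat v_S\ge v_S\}$. On an enlarged probability space there is a random vector $g$, independent of $I$, such that
$$C(g)\subseteq C_{DR}\cap C_E,\qquad C_{DR}\subseteq C_I(g).\tag{1}$$
If $C_{DR}\neq\emptyset$ almost surely, then $C(g)\ne\emptyset$ almost surely.

*Proof*: For $S\in I$, set $g_S=\hat v_S$. For $S\notin I$, draw $g_S$ afresh from the law of $\hat v_S$ conditional on $\hat v_S\ge v_S$. The law of $g_S$ is the same in both cases, and different coalitions are independent. Hence $g$ is independent of $I$.

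We have $g\ge v$ and $g\ge\hat v$, with $g_S=\hat v_S$ on $I$. This gives (1). Finally, $g$ has the law of $\hat v$ conditional on the event $I=\mathcal S$, which has positive probability. So $g$ inherits every almost sure property of $\hat v$. ■

**Theorem 1.** Under Assumption 1, the minimum-norm rule has confidence at least $\pi_N$. If $C_{DR}\ne\emptyset$ almost surely, as is assumed in [1], then
$$\Pr\{x^\star\in C_E\}\ge\pi_{N-1}.$$

*Proof*: Condition on $g$. By Lemma 1, a family $B\subseteq\mathcal S$ that is determined by $g$ and has at most $k$ members is contained in $I$ with probability at least $\pi_k$.

Suppose that $C(g)\neq\emptyset$, and let $z$ be its minimum-norm point. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\{x:x(\mathcal N)=0\}$. By the KKT conditions, $\Pi z$ lies in the cone generated by the vectors $\Pi\mathbf 1_S$ with $S$ active at $z$. By Carathéodory's theorem, a family $B$ of at most $d$ active coalitions suffices. Since the KKT conditions are also sufficient, $z$ is the minimum-norm point of $C_B(g)$. If $B\subseteq I$, then (1) gives $z\in C_{DR}\subseteq C_B(g)$, and hence $x^\star=z\in C_E$. This has probability at least $\pi_{N-1}$.

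Suppose that $C(g)=\emptyset$. By Helly's theorem in $H$, we have $C_B(g)=\emptyset$ for some $B$ with $|B|\le N$. If $B\subseteq I$, then $C_{DR}=\emptyset$ and the rule does not fail. This has probability at least $\pi_N$. By Lemma 1, this second case has probability zero when $C_{DR}\ne\emptyset$ almost surely. ■

### B. Stability of most of the DR core

No small family of constraints determines the volume of a polytope. The next lemma shows that the *total* relative influence of the constraints is nevertheless at most $2d$.

**Lemma 2.** Let $\ell_j$, $j\in J$, be finitely many non-constant affine functions on $\mathbb R^d$. For $I\subseteq J$, put $Q_I=\{x:\ell_j(x)\ge0\ \forall j\in I\}$. Suppose that $Q=Q_J$ is bounded and has positive volume, and use the convention $1/\infty=0$.

(i) It holds that
$$\sum_{j\in J}\Big(1-\frac{\operatorname{vol}Q}{\operatorname{vol}Q_{J\setminus\{j\}}}\Big)\le 2d.$$

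(ii) Let $I$ contain each $j$ independently with probability $t_j>0$. Then $\mathbb E[\operatorname{vol}Q/\operatorname{vol}Q_I]$ is at least the product of the $\min\{2d,|J|\}$ smallest $t_j$.

Both bounds are equalities for a box described by its $2d$ facets.

*Proof*: (i) Normalize $\|\nabla\ell_j\|_2=1$. Let $V=\operatorname{vol}Q$, let $c$ be the centroid of $Q$, and let $\theta_j$ be the $j$-th summand. If constraint $j$ is redundant, then $\theta_j=0$.

Fix an irredundant $j$. Let $f(s)$ be the $(d-1)$-volume of the slice $Q_{J\setminus\{j\}}\cap\{\ell_j=s\}$, with counting measure if $d=1$. The slice at $0$ is a facet $F_j$ of $Q$. It is non-empty and bounded, so all parallel slices are bounded. The function $f$ is positive near $0$, and it is log-concave by the Brunn–Minkowski inequality. Thus there is $a\in\mathbb R$ with $f(s)\le f(0)e^{as}$ for all $s$.

Put $a_+=\max\{a,0\}$ and define $T>0$ by $f(0)\int_0^Te^{a_+s}ds=V$. Let $U(s)=\int_0^sf$. Since $s\mapsto\int_0^se^{a_+t}dt$ is convex, $U(s)\le Vs/T$ on $[0,T]$. Therefore
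$$\ell_j(c)=\frac1V\int_0^\infty\big(V-U(s)\big)\,ds\ge \frac T2.\tag{2}$$

We claim that $\theta_j\le f(0)T/V$. If $a\le0$, the right-hand side equals $1$. If $a>0$, deleting constraint $j$ adds the volume $\int_{-\infty}^0f\le f(0)/a$. With $y=aV/f(0)$ we have $T=\ln(1+y)/a$, and so
$$\theta_j\le\frac1{1+y}\le\frac{\ln(1+y)}y=\frac{f(0)T}V.$$

The claim and (2) give $\theta_j\le2\ell_j(c)\operatorname{vol}_{d-1}(F_j)/V$. Distinct irredundant constraints define distinct facets. The pyramids with apex $c$ over these facets lie in $Q$, have disjoint interiors, and have volumes $\ell_j(c)\operatorname{vol}_{d-1}(F_j)/d$. Summing over $j$ proves (i).

(ii) Let $\phi(I)=\operatorname{vol}Q/\operatorname{vol}Q_I$ and $\lambda_j=-\ln t_j$. Let $\Lambda$ be the sum of the $\min\{2d,|J|\}$ largest $\lambda_j$. For $s\in[0,1]$, let $I_s$ contain each $j$ independently with probability $e^{-\lambda_js}$, and put $\Phi(s)=\mathbb E\,\phi(I_s)$. The expectation is multilinear in the inclusion probabilities. Differentiating it, as in the Margulis–Russo formula, gives
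$$-\Phi'(s)=\mathbb E\sum_{j\in I_s}\lambda_j\big(\phi(I_s)-\phi(I_s\setminus\{j\})\big).$$

If $Q_{I_s}$ is unbounded, its volume is infinite and all the differences vanish. Otherwise, apply (i) to $Q_{I_s}$. The differences equal $\phi(I_s)\theta_j$, where $0\le\theta_j\le1$ and $\sum_j\theta_j\le2d$, so that $\sum_j\lambda_j\theta_j\le\Lambda$. Hence $\Phi'\ge-\Lambda\Phi$. Since $\Phi(0)=1$, we obtain $\Phi(1)\ge e^{-\Lambda}$.

For a box, deleting any facet makes the volume infinite, which gives equality in both parts. ■

**Theorem 2.** Under Assumption 1, $\mathbb E[\rho]\ge\pi_{2N-2}$.

*Proof*: Condition on $g$. If $\operatorname{vol}C(g)>0$, then (1) gives $\rho\ge\operatorname{vol}C(g)/\operatorname{vol}C_I(g)$. Apply Lemma 2(ii) in $H$, with $t_S\ge1-\beta_S$.

If $\operatorname{vol}C(g)=0$, the open half-spaces $\{x\in H:x(S)>g_S\}$ have no common point. By Helly's theorem, this already holds for a family $B$ of at most $N$ of them. If $B\subseteq I$, then $\operatorname{vol}C_{DR}=0$ and $\rho=1$. This has probability at least $\pi_N\ge\pi_{2N-2}$. ■

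**Remark 1.** Theorems 1 and 2 use nothing about the Wasserstein distance. They hold for any independent upper confidence bounds $\hat v_S$ on the values $v_S$. □

## IV. Optimality of the guarantees

In all the examples below, an unspecified coalition has the constant value $-R$. The constant $R$ is chosen so large that this constraint holds strictly at every allocation considered, and these allocations always range over a bounded set.

Unless stated otherwise, $\Xi=[0,1]$, $\mathbb P$ is Bernoulli with mean $q$, and all coalitions use $K$ samples and radius $\epsilon$. If $\hat q$ is the sample mean, the means of the laws in the ball form the interval
$$\big[(\hat q-\epsilon)_+,\ \min\{1,\hat q+\epsilon\}\big],\tag{3}$$
and the ball misses $\mathbb P$ exactly when $|\hat q-q|>\epsilon$.

### A. A lower bound for every allocation rule

**Theorem 3.** Fix $N\ge2$, $K\ge1$ and $0<\beta\le1/6$. There are $q$ and $\epsilon$ for which each ball misses $\mathbb P$ with probability exactly $\beta$, and for which the following hold with independent samples and affine value functions.

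(i) For every rule and every $\eta>0$, there is a game whose DR core is always non-empty and in which the rule has confidence at most $(1-\beta)^{N-1}+\eta$.

(ii) If also $\beta\le1/(N+2)$, there is a game, with empty expected value core, in which every rule has confidence exactly $(1-\beta)^N$.

(iii) There is a game whose DR core always has positive volume and in which $\mathbb E[\rho]\le\big((1-\beta)^2+10\beta^2\big)^{N-1}$.

*Proof*: Define $q$ by $(1-q)^K=1-\beta$, and take $\epsilon=q$. Then
$$Kq\le-\ln(1-\beta)<\frac{\beta}{1-\beta}\le\frac15.\tag{4}$$
Hence a ball misses $\mathbb P$ exactly when $\hat q>0$, which has probability $\beta$.

By (3), the function $b-L\xi$ with $L>0$ has DR value $b-LY$, where $Y=(\hat q-q)_+$. The variable $Y$ vanishes with probability $1-\beta$, and its distinct values are at least $1/K-q>4q$ apart. If $Y'$ is an independent copy of $Y$, then
$$\Pr\{|tY'-(1-t)Y|\le q\}\le1-\beta\qquad\text{for all }t\in\mathbb R.\tag{5}$$
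Indeed, one of the two coefficients has modulus at least $1/2$. Given the other variable, the event confines the corresponding variable to an interval of length at most $4q$. Such an interval contains at most one atom, and the largest atom has mass $1-\beta$.

(i) *The games.* Let $u_{\mathcal N}=0$ and, for $i=1,\dots,d$,
$$u_{\{i\}}=\theta_i-L_i\xi,\qquad u_{\mathcal N\setminus\{i\}}=-\theta_i-L_i\xi.$$
These $2d$ coalitions are distinct. In the coordinates $x_1,\dots,x_d$,
$$C_E=\prod_i[\theta_i-L_iq,\ \theta_i+L_iq],\qquad C_{DR}=\prod_i[\theta_i-L_iY_i,\ \theta_i+L_iY_i'],$$
where all $Y_i,Y_i'$ are independent copies of $Y$. The DR core always contains $\theta$.

*The prior.* We average over nearly invariant priors, in the manner of Hunt and Stein (see [15]). Draw each $\theta_i$ uniformly from $[-T,T]$ and each $\ln L_i$ uniformly from $[-T,0]$, all independently. The constant $R$ depends only on $N$ and $T$.

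Put $Z_i=Y_i+Y_i'$, $J=\{i:Z_i>0\}$ and $a_i=\theta_i-L_iY_i$. Let $\sigma_i=\ln(L_iZ_i)$ for $i\in J$, and $\sigma_i=\ln L_i$ otherwise. The input of the rule is a function of $(a,\sigma,J)$. Thus, for output $x$, the numbers $t_i=(x_i-a_i)e^{-\sigma_i}$ depend only on $(a,\sigma,J)$ and on the internal randomness of the rule. For $i\in J$ we have $x_i-\theta_i=L_i(t_iZ_i-Y_i)$, so stability requires
$$|t_iY_i'-(1-t_i)Y_i|\le q\qquad\text{for all }i\in J.\tag{6}$$

Condition on all $Y_i,Y_i'$. Then $\sigma_i$ is a bounded shift of $\ln L_i$, and, given $L_i$, the variable $a_i$ is a shift of $\theta_i$ by at most $1$. So the conditional law of $(a,\sigma)$ is within $O(1/T)$ in total variation of the uniform law on $[-T,T]^d\times[-T,0]^d$. The implied constant depends only on $N,K,\beta$. At a cost of $O(1/T)$, we may therefore compute the probability of (6) as if $(a,\sigma)$ were independent of all $Y_i,Y_i'$.

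*The bound.* Now fix $(a,\sigma)$ and the internal randomness, so that $t$ depends only on $J$. Let $z=\Pr\{Z_i=0\}$. The event in (5) contains the event $Y=Y'=0$. So, for each $J_0\subseteq\{1,\dots,d\}$, the probability that $J=J_0$ and (6) holds is at most $z^{d-|J_0|}(1-\beta-z)^{|J_0|}$. These bounds sum to $(1-\beta)^d$.

The confidence averaged over the prior is thus at most $(1-\beta)^d+O(1/T)$. For large $T$, some $(\theta,L)$ gives the required game.

(ii) Take $u_{\{i\}}=-\xi$ for all $i\in\mathcal N$, and $u_{\mathcal N}=q-1/K$. By (4), $Kq<1/(N+1)$. Hence $\sum_iv_{\{i\}}=-Nq>u_{\mathcal N}$, and $C_E=\emptyset$. The DR core is non-empty exactly when $\sum_iY_i\ge1/K-q$, that is, when some $Y_i>0$. Every rule fails precisely on this event.

(iii) Take $u_{\mathcal N}=0$ and $u_{\{i\}}=u_{\mathcal N\setminus\{i\}}=-q-\xi$ for $i\le d$. Then $C_E=[-2q,2q]^d$ and $C_{DR}=\prod_i[-q-Y_i,\ q+Y_i']$. So $\rho$ is a product of $d$ independent factors. A factor equals $1$ with probability $(1-\beta)^2$. Otherwise it is at most $4q/(q+1/K)\le 4Kq\le5\beta$, by (4). The latter case has probability at most $2\beta$, which gives the bound. ■

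**Corollary 1.** Let $0<\beta\le1/6$. Consider the games that satisfy Assumption 1 with $\beta_S=\beta$ and have an almost surely non-empty DR core. The best worst-case confidence of an allocation rule over these games is exactly $(1-\beta)^{N-1}$, and the minimum-norm rule attains it. Moreover, no bound $\mathbb E[\rho]\ge(1-\beta)^k$ with $k<2N-2$ holds for all $\beta$.

*Proof*: The first claim combines Theorems 1 and 3(i). For the second, let $\beta\to0$ in Theorem 3(iii) and compare first-order terms. ■

**Remark 2.** A central allocation need not be safer. In the games of Theorem 3(i), the centre of the DR core is stable only if $Y_i=Y_i'$ for all $i$. Its confidence is therefore at most $((1-\beta)^2+\beta^2)^{N-1}$. As $\beta\to0$, its failure probability is about twice the worst case of $x^\star$. □

### B. The smallest safe Wasserstein radius

Theorem 3 relies on a rare event. We now show that the dependence on $N$ persists for a fair coin and large samples. We use two classical facts.

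- Let $\hat F$ be the empirical distribution function of $K$ samples from $F$. Then $\Pr\{\sup(\hat F-F)>\epsilon\}\le e^{-2K\epsilon^2}$ whenever the right-hand side is at most $1/2$ [16].
- Let $q=1/2$. If $t\to0$ with $t>0$ and $Kt^2\to\infty$, then by [17, Theorem 3.7.1]
$$\ln\Pr\{\hat q-\tfrac12>t\}=-(2+o(1))Kt^2.\tag{7}$$

**Theorem 4.** Let all coalitions use independent multi-samples of size $K$ and a common radius $\epsilon$.

(i) Let $\Xi$ be compact with diameter at most $1$, and let $\delta\in(0,1)$. If $\epsilon\ge\sqrt{\ln(N/\delta)/(2K)}$, then for every $\mathbb P$ and every game the minimum-norm rule has confidence at least $1-\delta$, and $\mathbb E[\rho]\ge1-2\delta$.

(ii) Let $N\to\infty$ with $K/\ln N\to\infty$, and let $\epsilon\le c\sqrt{\ln N/(2K)}$ for a fixed $c\in(0,1)$. For every sequence of rules there are games on $[0,1]$, with affine value functions and $C_E\ne\emptyset$, in which the confidence tends to $0$.

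*Proof*: (i) The argument is that of Anderson's bound for a mean [18]. If $\epsilon\ge1$, every ball contains $\mathbb P$. Otherwise, let $F$ and $\hat F$ be the true and empirical distribution functions of $u_S(\xi)$. Take the mass $\epsilon$ of $\hat{\mathbb P}_S$ on which $u_S$ is lowest, and move it to a maximizer of $u_S$. The resulting law lies in the ball. Under it, $u_S$ has distribution function $(\hat F-\epsilon)_+$ below $\max u_S$.

If $\sup(\hat F-F)\le\epsilon$, this function is at most $F$, and hence $\hat v_S\ge v_S$. So Assumption 1 holds with
$$\beta_S=e^{-2K\epsilon^2}\le\delta/N,\tag{8}$$
and Theorems 1 and 2 apply.

(ii) *The games.* Let $q=1/2$, $r=\sqrt{\ln N/(2K)}$, $\eta=(1-c)/4$ and $c_k=c+k\eta$. For large $N$ we have $\epsilon\le1/2$. Take
$$u_{\{i\}}=\theta_i+\xi-\tfrac12\quad(i\in\mathcal N),\qquad u_{\mathcal N}=\textstyle\sum_i\theta_i+c_1Nr.$$
Let $X_i$ be the sample mean of coalition $\{i\}$ minus $1/2$. By (3), its DR value is $a_i=\theta_i+W_i$, where $W_i=\min\{1/2,X_i+\epsilon\}$.

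Since $\mathbb E|X_i|\le1/(2\sqrt K)=o(r)$, the event $\mathcal E=\{\sum_i|X_i|\le\eta Nr\}$ has probability tending to $1$. On $\mathcal E$ we have $\sum_iW_i\le c_1Nr$, so $C_{DR}\ne\emptyset$.

Let $B=\{i:X_i<-c_3r\}$. By (7) and symmetry, $|B|$ is binomial with mean $N^{1-c_3^2+o(1)}$. Hence $|B|\to\infty$ in probability.

*What stability requires.* For the output $x$, put $y_i=x_i-a_i+\epsilon$ and $A=\{i:y_i\ge c_3r\}$. If $x$ is stable, the numbers $s_i=x_i-\theta_i$ are non-negative and sum to $c_1Nr$. We have $y_i=s_i+\epsilon-W_i$ and $-X_i\le\epsilon-W_i\le|X_i|$. It follows that $y_i\ge-X_i$ and, on $\mathcal E$, that $\sum_i(y_i)_+\le c_2Nr$. Stability on $\mathcal E$ therefore implies
$$B\subseteq A\quad\text{and}\quad|A|\le(c_2/c_3)N.\tag{9}$$

*The prior.* Draw $\theta$ uniformly from $[-N^2,N^2]^N$. Since $|W_i|\le1/2$, we may treat $a$ as independent of $X$ at a cost of $O(1/N)$ in total variation. The input of the rule is a function of $a$ and $\sum_iW_i$.

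Condition on $a$, on the internal randomness, and on the unordered list of the $X_i$. Then $A$ is fixed, while $B$ is uniform among the subsets of its size. So (9) has probability at most $\mathbb E[(c_2/c_3)^{|B|}]+O(1/N)$, which tends to $0$. The average confidence thus tends to $0$, and for each $N$ some $\theta$ does no better than the average. ■

## V. Sharing of samples among coalitions

### A. Sharing in pairs

Under independence, an underestimate only relaxes a constraint. With shared samples, the same event can also tighten a second constraint and push the allocation into the gap. Two coalitions per multi-sample are enough for this.

In *pairwise sampling*, $\mathcal S$ is partitioned into pairs. The members of a pair use the same multi-sample, and different pairs are independent.

**Theorem 5.** Let $N\ge3$, $K\ge1$, $0<\epsilon\le q$ and $q+\epsilon<1$. Put $\beta=\Pr\{\hat q>q+\epsilon\}$. Each of the following occurs under pairwise sampling, in a game with concave piecewise affine value functions and $\Pr\{\hat v_S<v_S\}\le\beta$ for all $S$.

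(i) The DR core is almost surely non-empty, and $\Pr\{x^\star\in C_E\}=(1-\beta)^{2^{N-2}-1}$.

(ii) Each coalition is paired with its complement, and $C_E\ne\emptyset$. With probability at least $e^{-1}\min\{1,M\beta/2\}$, the DR core has positive volume and is disjoint from $C_E$.

*Proof*: Let $q^*$ be the smallest multiple of $1/K$ that exceeds $q+\epsilon$. Call a pair *triggered* if its sample mean is at least $q^*$. This has probability $\beta$. Let $\tau=(q^*-q-\epsilon)/2\in(0,1/2)$. We use two kinds of value functions.

*Guards.* A guard on $S$ is $u_S=|S|^2+(q-\xi)/2$, so that $v_S=|S|^2$. By (3), we always have $\hat v_S\le|S|^2+1/2$. If the pair is triggered, then $\hat v_S\le|S|^2-\tau$. Otherwise $\hat v_S\ge v_S$.

*Switches.* Let $r=\epsilon/q^*<1/2$ and $\psi(\xi)=\min\{\xi/(1-r),(1-\xi)/r\}$. This function is non-negative and $1/r$-Lipschitz. It vanishes at $0$ and $1$, and equals $1$ at $1-r$. Its DR value is therefore at most $\epsilon/r=q^*$. A triggered pair attains $q^*$ by moving mass $q^*$ from $1$ to $1-r$.

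In general, moving a unit of mass a distance $s$ gains at most $s/(1-r)$ if it starts at $0$. It gains at most $\min\{1,s/r\}\le(s+1-2r)/(1-r)$ if it starts at $1$. For an untriggered pair, the DR value of $\psi$ is thus at most
$$\frac{\epsilon+(1-2r)\hat q}{1-r}\le q^*-\frac{1-2r}{(1-r)K}.$$
A switch at level $b$ is the function $b+h(\psi-q^*)$ with $h$ large. Its DR value equals $b$ if the pair is triggered, and is at most $-R$ otherwise. Since $\mathbb E_{\mathbb P}\psi=0$, a switch is never underestimated, and its expected value is at most $-R$.

*Test points.* For $S\subseteq D\subsetneq\mathcal N$, define $z^S\in\mathbb R^D$ by $z_i^S=|S|-3\tau/(4|S|)$ on $S$ and $z^S_i=N^2$ on $D\setminus S$. If $S\ne\emptyset$, then $z^S(S)=|S|^2-3\tau/4$. Moreover,
$$|T|^2+\tfrac12<z^S(T)<N^3\qquad\text{for all }\emptyset\ne T\subseteq D,\ T\ne S.\tag{10}$$
Indeed, $z^S(T)\ge|T|^2+1-3\tau/4$ if $T\subsetneq S$, and $z^S(T)\ge N^2$ otherwise. We start from $u_{\mathcal N}=0$, and always determine $x_N$ by efficiency.

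(i) Let $S_1,\dots,S_m$ be the $m=2^{N-2}-1$ non-empty subsets of $D=\{1,\dots,N-2\}$. Put a guard on $S_j$. Pair it with $\mathcal N\setminus(S_j\cup\{N-1\})$, which carries a switch at level $jN^3$. Pair the remaining coalitions arbitrarily. When pair $j$ is triggered, its switch imposes
$$x(S_j)+x_{N-1}\le-jN^3.\tag{11}$$

Suppose that none of the $m$ pairs is triggered. Then $z^\emptyset$ with $x_{N-1}=0$ lies in $C_{DR}$. No value is underestimated, so $x^\star\in C_E$.

Otherwise, let $j$ be the largest triggered index. Extend $z^{S_j}$ to a point $w$ by setting $w_{N-1}=-jN^3-|S_j|^2+3\tau/4$. By (10), $w$ satisfies all guards, and it satisfies (11) for every index up to $j$. Hence $w\in C_{DR}$. By (11) and $v_{S_j}=|S_j|^2$, every $x\in C_{DR}\cap C_E$ has $x_{N-1}\le w_{N-1}-3\tau/4$.

Finally, subtract a constant $\Lambda$ from the value of every coalition containing agent $N-1$, including $\mathcal N$. This translates both cores by $-\Lambda e_{N-1}$. For $x$ and $w$ as above,
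$$\|x-\Lambda e_{N-1}\|_2^2-\|w-\Lambda e_{N-1}\|_2^2\ge\tfrac32\Lambda\tau-\|w\|_2^2.$$
There are finitely many points $w$, so one $\Lambda$ makes this positive for all of them. In the translated game, $x^\star$ is therefore stable exactly when none of the $m$ pairs is triggered.

(ii) Let $n=\min\{M/2,\lfloor1/\beta\rfloor\}$, and choose $n$ non-empty subsets of $D=\{1,\dots,N-1\}$. Put a guard on each chosen $S$, and a switch at level $-|S|^2+\tau/2$ on its complement. Then $z^\emptyset\in C_E$.

Suppose that exactly one chosen pair is triggered, say that of $S$. Its switch imposes $x(S)\le v_S-\tau/2$, so $C_{DR}\cap C_E=\emptyset$. By (10), $z^S$ satisfies every DR constraint strictly, so $\operatorname{vol}C_{DR}>0$.

This event has probability $n\beta(1-\beta)^{n-1}$. If $n=M/2$, then $\beta\le1/n$ and the probability is at least $n\beta/e$. Otherwise $1/(n+1)<\beta\le1/n$. The expression increases in $\beta$ on this interval, so it is at least $(n/(n+1))^n\ge1/e$. ■

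**Remark 3.** Take $q=1/2$ and $\epsilon=c\sqrt{N\ln2/(2K)}$ with $c>0$ fixed, and let $N\to\infty$ with $K/N\to\infty$. By (7), $\beta=2^{-(c^2+o(1))N}$. If $c<1$, then for large $N$ every rule that selects from the DR core fails with probability at least $1/e$ in Theorem 5(ii). If $c>1$, a union bound with the estimate $e^{-2K\epsilon^2}$ from (8) shows that the failure probability of every such rule tends to $0$, in every game on $[0,1]$. For these rules, sharing with one's complement thus raises the critical radius from $\sqrt{\ln N/(2K)}$ to $\sqrt{N\ln2/(2K)}$. □

### B. Agent-level sampling

In [1, Section III.C], each coalition pools the samples of its members, and the confidence is bounded by Bonferroni's inequality. The next example rules out any replacement of the form $1-\mathrm{poly}(N)\max_S\beta_S$, even for a single allocation of the DR core.

**Theorem 6.** Fix $K\ge1$, and let each of $N=2n$ agents draw $K$ independent samples, which the coalitions pool. There are radii and games on $\Xi=[-1,1]$, with affine value functions and $C_E\ne\emptyset$, such that every ball misses $\mathbb P$ with probability at most $2e^{-N/64}$, while
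$$\Pr\{C_{DR}\ne\emptyset\text{ and }C_{DR}\cap C_E=\emptyset\}\to1\qquad\text{as }N\to\infty.$$

*Proof*: Let $\mathbb P$ be uniform on $\{-1,1\}$, and let $Z_i$ be the sample mean of agent $i$. Put $\epsilon=1/(4\sqrt K)$, $\gamma=1/(3\sqrt K)$ and $u_{\mathcal N}=0$. Coalitions of size $n$ have $u_S=n(\xi-\gamma)$ and radius $\epsilon$. The others have radius $2$, so their balls always contain $\mathbb P$. Note that $0\in C_E$.

For $|S|=n$ we have $d_W(\hat{\mathbb P}_S,\mathbb P)=|Z(S)|/n$. By Hoeffding's inequality, this exceeds $\epsilon$ with probability at most $2e^{-nK\epsilon^2/2}=2e^{-N/64}$. Also,
$$\hat v_S=\min\{n,\,Z(S)+n\epsilon\}-n\gamma.$$
Let $\bar Z=Z(\mathcal N)/N$. The allocation $x_i=Z_i-\bar Z$ lies in $C_{DR}$ whenever $\bar Z\le\gamma-\epsilon$, and this has probability tending to $1$.

Form $T$ by taking from each couple $\{2j-1,2j\}$ an agent with the larger $Z_i$. By the law of large numbers, $Z(T)/n\to\mathbb E|Z_1-Z_2|/2$. This limit is at least $1/(2\sqrt K)$, because $\mathbb E|W|\ge(\mathbb EW^2/2)^{1/2}$ for every Rademacher sum $W$ [19]. So $\hat v_T/n$ converges to a limit of at least $5/(12\sqrt K)>\gamma$. However, every $x\in C_E$ has $x(T)=-x(\mathcal N\setminus T)\le n\gamma$. The two cores are therefore disjoint with probability tending to $1$. ■

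## VI. Numerical example

The table evaluates the formulas for $N=20$, $\beta_S=10^{-3}$ and an almost surely non-empty DR core.

| Sampling | Quantity | Value |
|---|---|---|
| Independent | Guarantee of [1] for $C_{DR}\subseteq C_E$ | below $10^{-455}$ |
| Independent | Worst-case confidence of $x^\star$, optimal among rules | $0.981\ldots$ |
| Independent | Guarantee for the expected stable fraction | $0.962\ldots$ |
| Pairwise | Confidence of $x^\star$ in Theorem 5(i) | below $10^{-113}$ |

The second and fourth rows concern the same rule and the same error bound per coalition. They differ only in the dependence allowed between the samples.

## VII. Conclusion

Under independent sampling, the risk of an unstable payoff is governed by the dimension of the core. When the DR core is almost surely non-empty and $\beta\le1/6$, the best confidence attainable from the DR values is exactly $(1-\beta)^{N-1}$, and the minimum-norm allocation attains it. The corresponding exponent for the stable fraction is $2N-2$. Both guarantees break down once pairs of coalitions share samples. Our lower bounds for general rules do not cover procedures with access to the raw samples, and the optimal confidence of such procedures is not determined here.

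## References

[1] G. Pantazis, B. Franci, S. Grammatico, K. Margellos, "Distributionally robust stability of payoff allocations in stochastic coalitional games," arXiv:2304.01786, 2023.

[2] A. Charnes, D. Granot, "Coalitional and chance-constrained solutions to n-person games I," *SIAM J. Appl. Math.*, vol. 31, 1976.

[3] G. Pantazis, F. Fabiani, F. Fele, K. Margellos, "Probabilistically robust stabilizing allocations in uncertain coalitional games," arXiv:2203.11322, 2022.

[4] G. Pantazis, F. Fele, F. Fabiani, S. Grammatico, K. Margellos, "Probably approximately correct stability of allocations in uncertain coalitional games with private sampling," *PMLR*, vol. 242, 2024.

[5] N. P. Tran, T. A. Ta, S. Shi, D. Mandal, Y. Du, L. Tran-Thanh, "Learning the expected core of strictly convex stochastic cooperative games," arXiv:2402.07067, 2024.

[6] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," arXiv:2009.04382, 2020.

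[7] G. C. Calafiore, M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[8] B. Gärtner, E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[9] R. L. Berger, "Multiparameter hypothesis testing and acceptance sampling," *Technometrics*, vol. 24, 1982.

[10] Y. Benjamini, Y. Hechtlinger, P. B. Stark, "Confidence intervals for selected parameters," arXiv:1906.00505, 2019.

[11] I. Bárány, M. Katchalski, J. Pach, "Quantitative Helly-type theorems," *Proc. Amer. Math. Soc.*, vol. 86, 1982.

[12] S. Brazitikos, "Brascamp–Lieb inequality and quantitative versions of Helly's theorem," arXiv:1509.05783, 2015.

[13] G. Ivanov, "A colorful quantitative Helly theorem for volume," arXiv:2609.25671, 2026.

[14] N. Fournier, A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Related Fields*, vol. 162, 2015.

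[15] J. Kiefer, "Invariance, minimax sequential estimation, and continuous time processes," *Ann. Math. Statist.*, vol. 28, 1957.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[17] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[18] T. W. Anderson, "Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function," *Bull. Int. Statist. Inst.*, vol. 43, 1969.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
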